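# On the transportation costs that keep Stein's magic factors in Poisson approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\rho$ be a strictly increasing function on the non-negative integers, integrable under every Poisson law. For each of the three Stein's factors of the cost $|\rho(i)-\rho(j)|$, we give a necessary and sufficient condition for it to obey, uniformly in the Poisson mean $\lambda$, the bound of order $1$, $\lambda^{-1/2}$ or $\lambda^{-1}$ known for the linear cost. All three bounds hold exactly when the increments of $\rho$ form a Muckenhoupt $A_1$ weight. Among unbounded $\rho$, the same condition decides whether the optimal size-bias coupling cost is equivalent to an explicit Wasserstein distance from the Poisson law. We also find, up to absolute constants, the largest metric in which the classical size-bias bound is valid.

## 1 Framework and introduction

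The Stein–Chen method [C75, BHJ92] owes its accuracy to the decay, in the Poisson mean $\lambda$, of the differences of the solution to Stein's equation. These "magic factors" are known for total variation [BE83] and for the Wasserstein distance with linear cost [BX06]. Liao, Ma and Xia [LMX20] bounded the corresponding factors for the costs $|\rho(i)-\rho(j)|$ in terms of the solution to an auxiliary Poisson equation. For $\rho(i)=i^2$, one of their three bounds keeps the order it has in the linear case and the other two lose it. Which costs keep the magic factors? We answer this question for each factor, and show that the answer also governs a converse to the Stein–Chen method.

For a fixed birth–death process, [LM09] computes the Lipschitz norm of the inverse generator, and the intertwinings of [CJ13, CD19] give upper bounds on weighted Stein's factors. Recent bounds on Stein solutions through kernels and Mills ratios are in [RS26, E26]. To our knowledge, no necessary and sufficient condition on the cost has been given for the magic factors to hold uniformly in $\lambda$.

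Let $Y$ have the Poisson law $\pi=(\pi_j)$ with mean $\lambda>0$ on $\mathbb Z_+=\{0,1,\dots\}$. For a $\pi$-integrable $f$, let $g_f$ solve
$$\lambda g_f(i+1)-ig_f(i)=f(i)-\pi(f),\qquad i\in\mathbb Z_+,\tag{1.1}$$
with $g_f(0)=g_f(1)$, and write $\Delta g(i)=g(i+1)-g(i)$. For a metric $d$ on $\mathbb Z_+$, let $\mathrm{Lip}(d)$ be the set of $1$-Lipschitz functions and $\mathscr W_d$ the optimal transportation cost. By duality [V03, Theorem 1.14], $\mathscr W_d(\nu_1,\nu_2)$ is the supremum of $\nu_1(f)-\nu_2(f)$ over bounded $f\in\mathrm{Lip}(d)$.

Let $\mathscr A$ be the set of strictly increasing functions on $\mathbb Z_+$ that are integrable under every Poisson law. For $\rho\in\mathscr A$, put $d_\rho(i,j)=|\rho(i)-\rho(j)|$. The Stein's factors of [LMX20] are
$$S_k(\rho,\lambda)=\sup_{f\in\mathrm{Lip}(d_\rho)}\ \sup_{i\ge1}\frac{|\Delta^kg_f(i)|}{\Delta\rho(i)},\qquad k=0,1,2.$$
We call $S_k$ *magic* for $\rho$ if $\sup_{\lambda>0}\lambda^{k/2}S_k(\rho,\lambda)<\infty$. By [BX06], all three are magic for $\rho_1(i)=i$.

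Define
$$\rho^*(i)=\sup_{j\ne i}\frac{d_\rho(i,j)}{|j-i|},\qquad s_\lambda(i)=\sqrt{(i+1-\lambda)^2+4\lambda},\qquad \kappa_k(i,j)=\frac{(j+1)^{k/2}\,|j-i|^{1-k}}{(j-i)^2+i}.$$
The symbols $\lesssim$ and $\asymp$ denote inequality and two-sided inequality up to absolute constants. Infinite values are allowed.

**Theorem 1.1.** *Let $\rho\in\mathscr A$ and $i\ge1$. For $k=0,1,2$,*
$$\sup_{\lambda>0}\ \sup_{f\in\mathrm{Lip}(d_\rho)}\lambda^{k/2}|\Delta^kg_f(i)|\ \asymp\ \sup_{j\in\mathbb Z_+\setminus\{i\}}\kappa_k(i,j)\,d_\rho(i,j).\tag{1.2}$$
*Hence $S_k$ is magic if and only if $\kappa_k(i,j)d_\rho(i,j)/\Delta\rho(i)$ is bounded over $i\ge1$, $j\ne i$. Moreover, for all $\lambda>0$ and $f\in\mathrm{Lip}(d_\rho)$,*
$$|g_f(i)|\le\rho^*(i),\qquad |\Delta g_f(i)|\le\frac{2\rho^*(i)}{s_\lambda(i)},\qquad |\Delta^2g_f(i)|\le\frac{\Delta\rho(i)+\rho^*(i)}{\lambda}.\tag{1.3}$$

Up to a factor $2$, $\rho^*$ is the Hardy–Littlewood maximal function of $\Delta\rho$. Thus
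$$A_\rho:=\sup_{i\ge0}\frac{\rho^*(i)}{\Delta\rho(i)}$$
is finite exactly when $\Delta\rho$ satisfies Muckenhoupt's condition $A_1$ [M72]: its average over any interval is at most a fixed multiple of its minimum there. The constant $m_\rho$ of [LMX20] is the part of this supremum that comes from $j=i-1$.

Condition $A_1$ also has a meaning that does not involve (1.1). Let $W$ take values in $\mathbb Z_+$ and have mean $\lambda$, and let $W^s$ have the size-biased law $\mathbb P(W^s=j)=j\mathbb P(W=j)/\lambda$. The coupling approach to Poisson approximation estimates
$$\varepsilon_\rho(W):=\mathscr W_{d_\rho}\big(\mathcal L(W+1),\mathcal L(W^s)\big).$$
We compare this quantity with the distance from $\pi$ in the metric
$$d_{\rho,\lambda}(i,j)=\Delta\rho(i)+\Delta\rho(j)+\frac1\lambda\sum_{l=i}^{j-1}s_\lambda(l)\Delta\rho(l),\qquad i<j.$$
It is optimal to leave the common mass in place and couple the rest monotonically. Therefore $\mathscr W_{d_{\rho,\lambda}}(\mathcal L(W),\pi)=V+T$, where
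$$V=\sum_{l\ge0}\Delta\rho(l)\,|\mathbb P(W=l)-\pi_l|,\qquad T=\frac1\lambda\sum_{l\ge0}s_\lambda(l)\Delta\rho(l)\,|\mathbb P(W>l)-\mathbb P(Y>l)|.$$

**Theorem 1.2.** *For $\rho\in\mathscr A$, the following are equivalent.*

*(a) $A_\rho<\infty$.*

*(b) $S_0$, $S_1$ and $S_2$ are magic.*

*(c) $S_0$ and $S_2$ are magic.*

*(d) $\rho$ is unbounded, and there is $C<\infty$ such that, for all $\lambda>0$ and all $W$ with mean $\lambda$,*
$$C^{-1}\varepsilon_\rho(W)\le\mathscr W_{d_{\rho,\lambda}}(\mathcal L(W),\pi)\le C\,\varepsilon_\rho(W).\tag{1.4}$$

*In that case one can take $C=10A_\rho^2$, and*
$$S_0\le A_\rho,\qquad S_1\le A_\rho(1\wedge\lambda^{-1/2}),\qquad S_2\le(1+A_\rho)/\lambda.\tag{1.5}$$

**Remark 1.3.** The bounds on $S_1$ in [LMX20] assume that $\rho$ is convex or concave, whereas (1.3) and (1.5) need neither. For $\rho_1$ we have $A_\rho=1$, and (1.5) replaces their $1.064\lambda^{-1/2}$ by $\lambda^{-1/2}$.

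**Remark 1.4.** If $W$ is a finite sum of negatively related indicators, then $W^s$ is stochastically smaller than $W+1$ [BHJ92, Chapter 2]. Hence $\varepsilon_\rho(W)=\mathbb E[\rho(W+1)-W\rho(W)/\lambda]$, and (1.4) is an explicit two-sided estimate for every $A_1$ cost. For independent indicators $X_i$ with means $p_i$, this quantity equals $\lambda^{-1}\sum_ip_i^2\,\mathbb E\Delta\rho(W-X_i+1)$.

The next examples show that neither condition in (c) can be dropped, and that $i^2$ is the highest power for which $S_2$ is magic.

**Proposition 1.5.** *(1) For $\rho(i)=i^p$ with $p>0$, $S_k$ is magic if and only if $p\le1+k/2$.*

*(2) For $\rho(i)=\log(1+i)$, $S_1$ and $S_2$ are magic but $S_0$ is not.*

*(3) If $\Delta\rho(n^2)=n$ for $n\ge1$ and $\Delta\rho=1$ elsewhere, then $S_0$ is magic but $S_2$ is not.*

For the linear cost, write $\varepsilon=\varepsilon_{\rho_1}$ and $d_\lambda=d_{\rho_1,\lambda}$. The classical bound is $d_{TV}(\mathcal L(W),\pi)\le\varepsilon(W)$. We can determine all metrics, not only those of the form $d_\rho$, in which such a bound holds.

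**Theorem 1.6.** *Let $d$ be a metric on $\mathbb Z_+$ with $d(0,\cdot)$ integrable under every Poisson law. Let $K(d,\lambda)$ be the least $K$ such that $\mathscr W_d(\mathcal L(W),\pi)\le K\varepsilon(W)$ for all $W$ with mean $\lambda$. Then*
$$K(d,\lambda)=\lambda\sup_{f\in\mathrm{Lip}(d)}\sup_{i\ge1}|\Delta g_f(i)|\tag{1.6}$$
*and*
$$\frac13\sup_{i\ne j}\frac{d(i,j)}{d_\lambda(i,j)}\le K(d,\lambda)\le5\sup_{i\ne j}\frac{d(i,j)}{d_\lambda(i,j)}.\tag{1.7}$$
*Furthermore, $\sup_\lambda K(d,\lambda)<\infty$ if and only if $d(i,j)\le C(1+|\sqrt i-\sqrt j|)$ for some $C$ and all $i,j$.*

Thus a Stein–Chen estimate that uses only $\sup|\Delta g_f|\le1/\lambda$ holds in $\mathscr W_{d_\lambda}$ at the price of a factor $5$. Up to constants, $d_\lambda$ is the largest metric with this Stein's factor, and $\mathbf 1_{i\ne j}+|\sqrt i-\sqrt j|$ is the largest one that does not depend on $\lambda$.

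Finally, the converse shows that a good size-bias coupling exists whenever the total variation distance is small and the variance is close to the mean.

**Proposition 1.7.** *Let $W$ have mean $\lambda\ge1$ and finite variance. Put $\gamma=d_{TV}(\mathcal L(W),\pi)$ and $\theta=\operatorname{Var}(W)/\lambda-1$. Then*
$$\gamma\vee|\theta|\le\varepsilon(W)\le4\theta+16\gamma\log^2(7/\gamma),\tag{1.8}$$
*where the last term is $0$ if $\gamma=0$.*

Lower bounds for $\gamma$ in terms of the variance defect are in [BH84] and, with logarithmic corrections, in [BHJ92, Chapter 3]. The right-hand inequality in (1.8) controls the whole coupling cost, with no assumption on the structure of $W$.

## 2 The proofs

Fix $\lambda>0$ and $i\ge1$. Let $N_+$ and $N_-$ have the laws $\mathcal L(Y-i\mid Y>i)$ and $\mathcal L(i-Y\mid Y<i)$, with means $m_+$ and $m_-$. Put
$$b=i+1-\lambda,\qquad s=s_\lambda(i),\qquad x=1+\frac i{m_+},\qquad y=\frac\lambda{m_-},\qquad t=\frac1{x+y}.$$
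The means $m_\pm$ are continuous in $\lambda$. As $\lambda\to0$ we have $(m_+,m_-)\to(1,i)$, and as $\lambda\to\infty$ we have $(m_+,m_-)\to(\infty,1)$. The mean slopes of $f$ on the two sides of $i$ are
$$u_f=\frac{\mathbb E[f(i+N_+)-f(i)]}{m_+},\qquad v_f=\frac{\mathbb E[f(i)-f(i-N_-)]}{m_-}.$$
Our first lemma recasts the explicit formulae of [BX06] in these terms.

**Lemma 2.1.** *For every $\pi$-integrable $f$,*
$$\begin{aligned}g_f(i)&=-t(yu_f+xv_f),\qquad \Delta g_f(i)=-t(u_f-v_f),\\ \lambda\Delta^2g_f(i)&=\Delta f(i)-t\big((y+b)u_f+(x-b)v_f\big).\end{aligned}\tag{2.1}$$

**Proof.** We may assume $f(i)=0$. Let $P_+=\mathbb P(Y>i)$ and $P_-=\mathbb P(Y<i)$, and put
$$U_+=\mathbb E[f(Y);Y>i]=P_+m_+u_f,\qquad U_-=\mathbb E[f(Y);Y<i]=-P_-m_-v_f.$$
Summing (1.1) against $\pi$ gives
$$i\pi_ig_f(i)=(1-P_-)U_--P_-U_+,\qquad \lambda\pi_ig_f(i+1)=P_+U_--(1-P_+)U_+.$$
From $j\pi_j=\lambda\pi_{j-1}$ we obtain
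$$\lambda(1-P_-)=P_+m_+x,\qquad i(1-P_+)=P_-m_-(1+y).\tag{2.2}$$
With $t'=P_+m_+P_-m_-/(\lambda i\pi_i)$, it follows that
$$g_f(i)=-t'(yu_f+xv_f),\qquad g_f(i+1)=-t'\big((y+1)u_f+(x-1)v_f\big).$$
For $f(j)=j-i$ we have $g_f\equiv-1$, so $t'=t$. This proves the first two formulae. The third follows from the differenced form of (1.1),
$$\lambda\Delta^2g_f(i)=\Delta f(i)+b\Delta g_f(i)+g_f(i).\qquad\square$$

We need two standard properties of laws with increasing failure rate; see [BP75] for the continuous versions. Let $N$ be $N_+$ or $N_-$, with mean $m$. Its probabilities are log-concave, and hence so is $H(n)=\mathbb P(N\ge n)$. For positive integers $r$ and $n$,
$$\mathbb E\binom{N+r-1}{r}\le m^r,\qquad\text{and}\qquad H(n)\ge e^{-1}\ \text{ if }n\le m.\tag{2.3}$$
For the first, sum $\mathbb P(N>n_1+\dots+n_r)\le\prod_l\mathbb P(N>n_l)$ over $n_1,\dots,n_r\ge0$. For the second, Jensen's inequality for the linear interpolation of $\log H$ gives
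$$\log H(n)\ge\mathbb E\log H(N)\ge\int_0^1\log z\,dz=-1.$$

The next lemma is a discrete relative of the classical bounds on the Gaussian Mills ratio [S53].

**Lemma 2.2.** *We have*
$$m_+-1\le x-b\le2(m_+-1),\qquad m_-+1\le y+b\le2m_-.\tag{2.4}$$
*Both $x(x-b)$ and $y(y+b)$ lie in $[\lambda,2\lambda]$. Moreover,*
$$s\le1/t\le\sqrt2\,s,\qquad y\asymp x-b,\qquad x\asymp y+b.\tag{2.5}$$

**Proof.** Apply $\mathbb E[(Y-\lambda)\phi(Y)]=\lambda\mathbb E\Delta\phi(Y)$ to $\phi(j)=(j-i)^+$ and to $\phi(j)=(i-j)^+$. With (2.2), this gives
$$x-b=\frac{\mathbb E[N_+(N_+-1)]}{m_+},\qquad y+b=\frac{\mathbb E[N_-(N_-+1)]}{m_-}.\tag{2.6}$$
Jensen's inequality and (2.3) with $r=2$ yield (2.4), and hence $\lambda\le y(y+b)\le2\lambda$.

Put $q=m_+-1$. The definitions give $\lambda=xq+(x-b)-q$. Since $x\ge1$ and $q\le x-b\le2q$, we get $x(x-b)/2\le\lambda\le x(x-b)$.

Consequently, the positive numbers $2x-b$ and $2y+b$ have squares in $[b^2+4\lambda,b^2+8\lambda]$. Their average is $1/t$, which proves the first part of (2.5). Finally, the ratios $y/(x-b)$ and $(y+b)/x$ lie on the same side of $1$, and their product is in $[1/2,2]$. So each is in $[1/2,2]$. $\square$

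**Proof of (1.3).** We have $|u_f|,|v_f|\le\rho^*(i)$. In the first and third formulae of (2.1), the slopes enter through convex combinations, by (2.4). In the second, $t\le1/s$. $\square$

**Proof of (1.2).** Denote the left and right sides by $G$ and $\Gamma$. Set
$$(a_0^+,a_1^+,a_2^+)=\frac t{m_+}\big(y,\sqrt\lambda,\,y+b\big),\qquad (a_0^-,a_1^-,a_2^-)=\frac t{m_-}\big(x,\sqrt\lambda,\,x-b\big),$$
$$\Sigma=\sup_{\lambda>0}\big\{a_k^+\,\mathbb Ed_\rho(i,i+N_+)+a_k^-\,\mathbb Ed_\rho(i,i-N_-)\big\}.$$
For $k=0$ and $k=1$, (2.1) gives $G=\Sigma$, with extremal functions $\rho$ and $d_\rho(i,\cdot)$ as in [LMX20].

For $k=2$, (2.1) gives $G\le\Sigma+\Delta\rho(i)$, and the choice $f=\rho$ gives $\Sigma\le G+\Delta\rho(i)$. Here $\Delta\rho(i)\le\Gamma$, because $\kappa_2(i,i+1)\ge1$. Also $\Delta\rho(i)\le G$: the function $f=\Delta\rho(i)\mathbf 1_{(i,\infty)}$ has $v_f=0$, and $u_f\to0$ as $\lambda\to\infty$. In all three cases it therefore suffices to prove $\Sigma\asymp\Gamma$.

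By Lemma 2.2, with $m=m_+$,
$$y\asymp m-1,\qquad y+b\asymp\frac{i+m}m,\qquad \lambda\asymp y(y+b),\qquad t\asymp\frac m{m^2+i}.$$
With $m=m_-$, the same lemma gives $x\asymp m$, $x-b\asymp\lambda/m$ and $t\asymp m/(m^2+\lambda)$. Allowing a real second argument in $\kappa_k$, we obtain
$$a_k^+\asymp\Big(1-\frac1{m_+}\Big)^{1-k/2}\kappa_k(i,i+m_+),\qquad a_k^-\asymp\frac{\lambda^{k/2}m_-^{1-k}}{m_-^2+\lambda}.\tag{2.7}$$
Also, $y+b\ge m_-+1$ and $\mathbb E[Y\mid Y<i]\le\lambda$ give
$$\lambda(1-1/m_-)\le i-m_-\le\lambda.\tag{2.8}$$

*Lower bound.* Let $j\ge i+2$ or $1\le j\le i-2$. Choose $\lambda$ so that $m_\pm=|j-i|$ on the side containing $j$. In the second case, (2.8) gives $j\le\lambda\le2j$. In both cases (2.7) yields $a_k^\pm\asymp\kappa_k(i,j)$, while (2.3) yields $\mathbb Ed_\rho(i,i\pm N_\pm)\ge d_\rho(i,j)/e$. Hence $\kappa_k(i,j)d_\rho(i,j)\lesssim\Sigma$.

For $j=0$, take $\lambda=1$. Then $\mathbb P(N_-=i)\ge1/e$, so $m_-\asymp i$ and $a_k^-\asymp i^{-1-k}\asymp\kappa_k(i,0)$. The same conclusion follows. Each remaining term, with $j=i\pm1\ge1$, is at most a constant times the term with $j=i\pm2$. Thus $\Gamma\lesssim\Sigma$.

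*Upper bound.* On either side, write $m=m_\pm$ and $N'=N_\pm\vee\lceil m\rceil$. By (2.3), $\mathbb E(N'/m)^6\lesssim1$. Since $\rho$ is increasing and $N'\ge m$,
$$d_\rho(i,i\pm N_\pm)\le\frac\Gamma{\kappa_k(i,i\pm N')}\le\Gamma\Big(\frac{N'}m\Big)^3\frac{(m^2+i)m^{k-1}}{(i\pm N'+1)^{k/2}}.\tag{2.9}$$
On the right side, (2.7) and (2.9) give $a_k^+\mathbb Ed_\rho(i,i+N_+)\lesssim\Gamma$ at once.

On the left side, put $L=1+(\lambda\wedge i)$. Since $\pi_j/(j+1)^2\le2\pi_{j+2}/\lambda^2$ and $\pi_{i-1}\le P_-$,
$$\mathbb E(i-N_-+1)^{-2}\le1\wedge\frac{2(P_-+\pi_i+\pi_{i+1})}{\lambda^2P_-}\le1\wedge2\Big(\frac1\lambda+\frac1i\Big)^2\lesssim L^{-2}.$$
The same bound holds for $N'$, by Jensen's inequality and $i-\lceil m\rceil+1\ge(i-m+1)/2$. The Cauchy–Schwarz inequality in (2.9) now gives
$$\mathbb Ed_\rho(i,i-N_-)\lesssim\Gamma(m^2+i)m^{k-1}L^{-k/2}.$$
By (2.7), it remains to check that
$$\frac{\lambda^{k/2}}{m^2+\lambda}\lesssim\frac{L^{k/2}}{m^2+i}.$$
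If $\lambda\le i$, this follows from $i\le m+\lambda$. If $\lambda>i$, then (2.8) gives $m^2\le i$, and the left side is at most $i^{k/2-1}\le2i^{k/2}/(m^2+i)$. This completes the proof of Theorem 1.1. $\square$

We prepare for the remaining results with three observations.

First, let $\hat\rho$ have increments $s_\lambda\Delta\rho$. The function $s_\lambda$ is $1$-Lipschitz, so (2.6) gives
$$u_{\hat\rho}\le\rho^*(i)\frac{\mathbb E[N_+(s+N_+-1)]}{m_+}=\rho^*(i)(s+x-b),$$
$$v_{\hat\rho}\le\rho^*(i)\frac{\mathbb E[N_-(s+N_-)]}{m_-}\le\rho^*(i)(s+y+b).$$
Adding these and using $ts\le1$, we obtain
$$t(u_{\hat\rho}+v_{\hat\rho})\le3\rho^*(i).\tag{2.10}$$

Second, let $W$ have mean $\lambda$. For bounded $f$ the function $g_f$ is bounded, and
$$\mathbb Ef(W)-\pi(f)=\lambda\,\mathbb E[g_f(W+1)-g_f(W^s)].\tag{2.11}$$
Put $D_l=\mathbb P(W>l)-\mathbb P(Y>l)$ and
$$B_l=\lambda\{\mathbb P(W^s>l)-\mathbb P(W+1>l)\}=\mathbb E[W;W>l]-\lambda\mathbb P(W\ge l).$$
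Then $\lambda\varepsilon_\rho(W)=\sum_l\Delta\rho(l)|B_l|$ and $\sum_lD_l=0$. Since $B_l$ vanishes when $W$ is Poisson, subtracting that case gives
$$B_l=-\lambda\{\mathbb P(W=l)-\pi_l\}+(l-\lambda)D_l+R_l,\qquad R_l=\sum_{j\ge l}D_j=-\sum_{j<l}D_j.\tag{2.12}$$

Third, following an idea of Röllin [R12], we perturb $\pi$ so as to isolate one value of $\Delta g_f$. For small $\eta>0$,
$$\mathcal L(W)=\pi+\eta\sum_\pm\frac{\delta_i-\mathcal L(i\pm N_\pm)}{m_\pm}\tag{2.13}$$
is a probability law with mean $\lambda$, where $\delta_i$ is the point mass at $i$. By (2.1), it satisfies
$$\mathbb Ef(W)-\pi(f)=\frac\eta t\Delta g_f(i),\qquad \lambda\varepsilon_\rho(W)=\frac\eta t\Delta\rho(i).\tag{2.14}$$
For the second identity, choose $f$ so that $g_f=\mathbf 1_{(l,\infty)}$ on the positive integers. The first identity then reads $B_l=-(\eta/t)\mathbf 1_{l=i}$.

**Proof of Theorem 1.2.** We use the identities
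$$s_\lambda(l)^2=(l+1-\lambda)^2+4\lambda=(l-\lambda)^2+2l+2\lambda+1=(\lambda+1-l)^2+4l.\tag{2.15}$$

*(a) $\Rightarrow$ (b) $\Rightarrow$ (c).* By (2.15), $s_\lambda(i)\ge2\sqrt{1\vee\lambda}$ for $i\ge1$. Thus (1.3) gives (1.5), and hence (b) and (c).

*(c) $\Rightarrow$ (a).* We have
$$\kappa_0(i,j)+\kappa_2(i,j)=\frac{(j-i)^2+j+1}{|j-i|\,((j-i)^2+i)}\ge\frac1{2|j-i|}.$$
By (1.2), $\rho^*(i)/\Delta\rho(i)$ is bounded over $i\ge1$. This suffices, because $\rho^*(0)\le\Delta\rho(0)\vee\rho^*(1)$.

*(a) $\Rightarrow$ (d).* Write $A=A_\rho\ge1$. Since $\Delta\rho(i)\ge\Delta\rho(0)/(Ai)$ for $i\ge1$, the function $\rho$ is unbounded.

Take $f$ with $\Delta f(l)=s_\lambda(l)\Delta\rho(l)\operatorname{sgn}(D_l)\mathbf 1_{l\le n}$. By (2.1) and (2.10), $|\Delta g_f|\le3A\Delta\rho$. Applying (2.11) and letting $n\to\infty$ gives
$$T\le3A\,\varepsilon_\rho(W).\tag{2.16}$$

Now let $n=\lfloor\lambda\rfloor+1$. Using the first expression for $R_l$ when $l\ge n$ and the second when $l<n$, we get
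$$\sum_l\Delta\rho(l)|R_l|\le\sum_j|D_j|\,d_\rho(j+1,n).$$
Here $d_\rho(j+1,n)$ is at most $(j+1-n)\rho^*(j)$ if $j\ge n$, and at most $(n-j)\rho^*(j)$ if $j<n$. By (2.15), both bounds are at most $As_\lambda(j)\Delta\rho(j)$. Since also $|l-\lambda|\le s_\lambda(l)$, identity (2.12) yields
$$\varepsilon_\rho(W)\le V+(1+A)T,\qquad V\le\varepsilon_\rho(W)+(1+A)T.\tag{2.17}$$
Together with (2.16), this gives
$$\frac{\varepsilon_\rho(W)}{1+A}\le V+T\le\{1+3A(2+A)\}\varepsilon_\rho(W),$$
which proves (1.4) with $C=10A^2$.

*(d) $\Rightarrow$ (a).* Let $i\ge1$, $j>i/2$ and $n=|j-i|\ge1$. Choose $\lambda$ so that $m_\pm=2n$ on the side containing $j$. This is possible on the left because there $1<2n<i$. For the law (2.13),
$$|D_l|=\frac{\eta\,\mathbb P(N_+>l-i)}{m_+}\quad(l\ge i),\qquad |D_l|=\frac{\eta\,\mathbb P(N_-\ge i-l)}{m_-}\quad(l<i).$$
Consider $l$ with $i\wedge j\le l<i\vee j$. By (2.3), $|D_l|\ge\eta/(2en)$. By (2.4), $2n\le m_++m_-\le1/t$, so (2.5) gives $s_\lambda(l)\ge s-n\ge1/(5t)$. The inequality $T\le C\varepsilon_\rho(W)$ and (2.14) now imply
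$$d_\rho(i,j)\le10eC\,|j-i|\,\Delta\rho(i),\qquad j>i/2.\tag{2.18}$$

For the remaining $j$, take $\lambda=1$, $i\ge3$ and, with $\eta>0$ small,
$$\mathcal L(W)=\pi+\eta(\delta_0-\delta_1-\delta_i+\delta_{i+1}).$$
Then $D_l=\eta(\mathbf 1_{l=i}-\mathbf 1_{l=0})$, and (2.12) gives $B_l=\eta$ for $2\le l<i$. By (2.18), $\Delta\rho(i+1)/\Delta\rho(i)$ is bounded. Hence $\varepsilon_\rho(W)\le C(V+T)$ gives
$$\rho(i)-\rho(2)\le C'(1+i\Delta\rho(i)),$$
with $C'$ independent of $i$. As $\rho$ is unbounded, it follows that $\rho(i)-\rho(0)\le C''i\Delta\rho(i)$ for some $C''$ and all $i\ge1$. This covers $j\le i/2$. The point $i=0$ is handled as in (c) $\Rightarrow$ (a). $\square$

**Proof of Proposition 1.5.** We use Theorem 1.1. We always have $\kappa_k(i,j)\lesssim1/|j-i|$. In addition, $\kappa_k(i,j)\asymp j^{-1-k/2}$ for $j\ge2i$, and $\kappa_k(i,j)\lesssim i^{-1-k/2}$ for $j\le i/2$.

(1) Here constants may depend on $p$. The increment $\Delta\rho(i)$ has order $i^{p-1}$, and $d_\rho(i,j)=O(|j-i|\,i^{p-1})$ for $j\le2i$. For $j\ge2i$, $\kappa_kd_\rho$ has order $j^{p-1-k/2}$. This is unbounded in $j$ if $p>1+k/2$, and is at most $i^{p-1}$ otherwise.

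(2) We have $\Delta\rho(i)\asymp1/i$, and $d_\rho(i,j)\le2|j-i|/i$ for $j\ge i/2$. For $j<i/2$, $\kappa_kd_\rho\lesssim i^{-1-k/2}\log(1+i)$, which suffices when $k\ge1$. For $k=0$ the criterion fails, since $\kappa_0(i,0)d_\rho(i,0)=\log(1+i)/(1+i)$.

(3) We have $d_\rho(i,j)\lesssim|j-i|+\sqrt i$, so $\kappa_0d_\rho\lesssim1\le\Delta\rho(i)$. At $i=n^2-1$ with $n\ge2$ and $j=i+2$, we have $\kappa_2d_\rho\asymp n$ and $\Delta\rho(i)=1$. $\square$

**Proof of Theorem 1.6.** Write $K=K(d,\lambda)$. Duality and (2.11) give "$\le$" in (1.6), and (2.14) gives "$\ge$".

Let $f\in\mathrm{Lip}(d_\lambda)$. By (2.1) and (2.10) with $\rho=\rho_1$,
$$\lambda|\Delta g_f(i)|\le2t\Big(\frac\lambda{m_+}+\frac\lambda{m_-}\Big)+3\le2t(x+y)+3=5,$$
because $\lambda\le\mathbb E[Y\mid Y>i]=m_+x$. Scaling gives the upper bound in (1.7).

For the lower bound, suppose $K<\infty$. Applying (1.6) and (2.1) to $d(i,\cdot)$ shows that
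$$\frac{\mathbb Ed(i,i+N_+)}{m_+}+\frac{\mathbb Ed(i,i-N_-)}{m_-}\le\frac K{\lambda t}.$$
The left side dominates $|u_f|+|v_f|$ for every $f\in\mathrm{Lip}(d)$. By (2.1) and (2.5), $|g_f(i)|\le\sqrt2Ks_\lambda(i)/\lambda$ for all $i\ge1$.

Put $\phi(l)=(\lambda-l)g_f(l)$. Then
$$|\Delta\phi(l)|=|(\lambda-l-1)\Delta g_f(l)-g_f(l)|\le3Ks_\lambda(l)/\lambda,\qquad l\ge0.$$
At $l=0$ we have used $g_f(0)=g_f(1)$ and $s_\lambda(1)\le2s_\lambda(0)$. Equation (1.1) says that $f-\pi(f)=\lambda\Delta g_f+\phi$. Hence, for $0\le i<j$,
$$|f(i)-f(j)|\le2K+\frac{3K}\lambda\sum_{l=i}^{j-1}s_\lambda(l)\le3Kd_\lambda(i,j).$$
Taking $f=d(i,\cdot)$ completes the proof of (1.7).

For the last assertion, note that
$$\lambda\le|l+1-\lambda|+\sqrt{\lambda(l+1)}\le\tfrac32\sqrt{l+1}\,s_\lambda(l).$$
Thus $1+|\sqrt i-\sqrt j|\le\frac32d_\lambda(i,j)$ for $i\ne j$ and every $\lambda$, which proves sufficiency. Conversely, for $\lambda=n^2\ge1$, the block $\{n^2,\dots,(n+1)^2\}$ has $d_\lambda$-diameter at most $14$. If $\sup_\lambda K(d,\lambda)<\infty$, then (1.7) shows that these blocks, together with $\{0,1\}$, have bounded $d$-diameter. At most $|\sqrt i-\sqrt j|+2$ consecutive blocks connect $i$ to $j$, and the triangle inequality finishes the proof. $\square$

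**Proof of Proposition 1.7.** The left inequality follows from the classical bound $\gamma\le\varepsilon(W)$ and from $\mathbb EW^s-\mathbb E(W+1)=\theta$.

For the right inequality, assume $\gamma>0$ and take $\rho=\rho_1$. Then (2.17) gives $\varepsilon(W)\le2\gamma+2T$. Put $\nu_j=\mathbb P(W=j)$, $z_j=(j-\lambda)/\sqrt\lambda$ and $n=\lfloor\lambda\rfloor$. Bound $|D_l|$ by $\sum_{j>l}|\nu_j-\pi_j|$ for $l\ge n$, and by $\sum_{j\le l}|\nu_j-\pi_j|$ for $l<n$. Since $\lambda\ge1$,
$$\frac1\lambda\sum_{l=j\wedge n}^{(j\vee n)-1}s_\lambda(l)\le(|z_j|+1)(|z_j|+3)\le2z_j^2+7.$$
Therefore
$$T\le\sum_j|\nu_j-\pi_j|(2z_j^2+7)=2\theta+14\gamma+4\sum_j(\pi_j-\nu_j)^+z_j^2.$$

The Poisson moment generating function gives $\sum_j\pi_je^{|z_j|}\le e^{e-2}+e^{1/2}<4$. The function $\psi(r)=\log^2(e+r)$ is increasing and concave on $[0,\infty)$, and $z_j^2\le\psi(e^{|z_j|})$. Jensen's inequality for the probabilities $(\pi_j-\nu_j)^+/\gamma$ yields
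$$\sum_j(\pi_j-\nu_j)^+z_j^2\le\gamma\,\psi(4/\gamma)\le\gamma\log^2(7/\gamma).$$
Altogether $\varepsilon(W)\le4\theta+30\gamma+8\gamma\log^2(7/\gamma)$, and (1.8) follows because $30<8\log^27$. $\square$
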